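# When Untrusted External Controls Shorten Valid Confidence Intervals for Restricted Mean Survival: Minimax Exponents under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In standard models, external controls cannot improve the rate of a confidence interval that must stay valid however biased they are. We show that they can when a survival outcome is subject to covariate-dependent censoring. We study the restricted mean survival time difference in a trial with $n$ subjects per arm and bounded hazards. There are $d$ covariates, whose density is bounded above and below. Censoring is conditionally independent, and its hazard is $\beta$-Hölder in the covariates, with known index and constant. Coverage is required for every distribution of the $N\ge n$ i.i.d. external records. Length is evaluated when the external sample has overlap and independent censoring, and its event hazard is $\alpha$-Hölder and differs from each arm's hazard by a $\gamma$-Hölder function, $\gamma\ge\alpha$.

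We determine the minimax length up to a factor $n^{o(1)}$. If $\alpha+\beta<d/2$, the trial alone cannot reach the root-$n$ rate. Suppose in addition that $\beta>d/4$, $\gamma>d/2-\beta$ and $N\ge n^{\kappa}$ for some $\kappa>(d-2\beta)/(2\alpha)$. Then our interval is, to first order, no longer than the Wald interval with known nuisance functions, and its coverage needs no smoothness of the event hazards. None of the three thresholds can be lowered.

## 1 Introduction

Trials with time-to-event endpoints are often small, while registries and earlier studies may hold records on many untreated patients. Such records can differ from the trial in ways that no covariate adjustment removes (FDA, 2023). One would therefore like a confidence interval that is valid whatever this outcome drift may be, and is much shorter than a trial-only interval when the external data are good.

For an uncensored outcome, randomization already gives a root-$n$ interval, and untrusted data cannot improve that rate. Censoring is not randomized. When it depends on covariates, the analyst must learn the event and censoring hazards, and a trial may be too small to learn them well enough for root-$n$ inference. External controls can supply the missing detail about the event hazard. The trial then only has to check that detail, which takes fewer subjects than estimating it. This paper determines how far that argument goes in Hölder models.

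## 2 Related Work

**Borrowing with Survival Outcomes.** Gao et al. (2024) estimate the restricted mean survival time (RMST) difference by combining a doubly robust estimator with selection of comparable external subjects. Their guarantee rests on consistent selection and on a product-rate condition for the nuisance estimators. They leave open both type I error control and the borrowing of comparable information in place of whole subjects. These two questions motivate the present work. Zhou et al. (2026) retain validity by using external data only through a prognostic covariate, which can reduce the variance by a constant factor.

**Limits of Valid Borrowing.** Kopp-Schneider et al. (2020) rule out power gains under strict error control when a uniformly most powerful test exists. Chen et al. (2021) and Meng and Li (2026) show that unrestricted bias prevents honest intervals from improving on the target-only sampling rate; see also Cai and Low (2004). These results concern problems in which the target sample already attains the parametric rate. Auxiliary data have also been studied for confidence balls (arXiv:2612.13856).

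**Functional Estimation at Low Smoothness.** For missing data, Robins et al. (2008, 2009) identified $\alpha+\beta=d/2$ as the root-$n$ threshold and raised the question of rough covariate densities. Our construction uses several known ideas:

- Undersmoothed nuisance estimators are fitted on separate folds (Newey and Robins, 2018; McClean et al., 2024).
- The squared error of a preliminary fit can be estimated faster than the function itself (Ingster and Suslina, 2003; Robins and van der Vaart, 2006).
- U-statistics can detect or correct the bias of a doubly robust estimator (Liu et al., 2020; Bonvini et al., 2024).
- Lower bounds under rough design can be obtained by moment matching (Aronow and Lopatto, 2026). Related rough-design results are due to Hou and Li (2026) and, for the expected conditional covariance, to Park (2026, as reported in arXiv:2612.45279).

The trial-only exponent $(\alpha+\beta)/d$ belongs to this line of work, and we do not claim it as new.

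**Our Contributions.** Under the Hölder and overlap conditions of Section 3.1, we find the minimax exponent of intervals that are valid for every external distribution. The result covers all smoothness levels and all $N\ge n$, in continuous time and with no smoothness in time. We also find the exponent when the external data may be trusted. The two rates differ by one explicit term, which is the price of protection. The interval selects no subjects. It borrows the fine-scale variation of the external hazard and uses nearby pairs of trial subjects to bound the resulting bias.

## 3 Methodology

### 3.1 Notation, Assumptions and Optimal Lengths

The trial has two independent arms, $a=0,1$, each with $n$ i.i.d. subjects. The covariate $X\in[0,1]^d$ has the same unknown density $f$ in both. Scale time so that the RMST horizon is $1$. With event time $T$ and censoring time $C$, we observe $O=(X,Y,\Delta)$, where $Y=\min(T,C,1)$ and $\Delta=\mathbf 1\{\min(T,1)\le C\}$. Let $\theta_a$ be the mean of $\min(T,1)$ in arm $a$. The target is $\theta=\theta_1-\theta_0$. Independently, we observe $N\ge n$ i.i.d. external records of the same form.

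Fix $L\ge10$. For $s>0$, call a measurable function $g(t,x)$ *$s$-smooth* if, for every $t$, its $x$-derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Call it $0$-smooth if $|g|\le L$. Throughout,
$$\beta>0,\qquad \alpha>0,\qquad 0\le\alpha_0\le\alpha\le\gamma<\infty .$$

**Assumption 1 (Trial model).** We have $1/L\le f\le L$. In each arm, $T\perp C\mid X$, the censoring hazard $\lambda^C_a(t\mid x)$ is $\beta$-smooth, and the event hazard $\lambda_a(t\mid x)$ is $\alpha_0$-smooth.

**Assumption 2 (Smooth drift).** The external covariate density lies in $[1/L,L]$. External censoring is conditionally independent, with hazard at most $L$. The external event hazard $\lambda_e$ is $\alpha$-smooth, and $\lambda_a-\lambda_e$ is $\gamma$-smooth for $a=0,1$.

Let $\mathcal P$ be the set of laws satisfying Assumption 1, with the external distribution unrestricted. Let $\mathcal P^\circ\subset\mathcal P$ be those that also satisfy Assumption 2. The index $\alpha_0$ is the smoothness on which the analyst is willing to base coverage, and it may be zero.

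Assumption 2 includes exact comparability, $\lambda_0=\lambda_e$, with a smooth treatment effect on the hazard-difference scale. It also allows drift of order one everywhere, in which case no external subject is comparable.

Fix $\eta\in(0,1/2)$. We compare three classes of possibly randomized intervals:

- *Trusting* intervals have coverage at least $1-\eta$ on $\mathcal P^\circ$.
- *Protected* intervals have coverage at least $1-\eta$ on $\mathcal P$.
- *Trial-only* intervals are protected intervals that ignore the external records.

Let $\mathcal L_{\rm trust}$, $\mathcal L_{\rm prot}$ and $\mathcal L_{\rm trial}$ be the infimum, over each class, of the worst expected length on $\mathcal P^\circ$. Constants, including those hidden in $\lesssim$, depend only on $d,L,\eta$ and the smoothness indices. All statements are for $n$ above such a constant.

**Theorem 1.** *Define*
$$A_n=\max\{n,\;n^{2d/(4\alpha_0+d)}\}^{-(\alpha_0+\beta)/d},$$
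$$\rho_{\rm trust}=n^{-\beta/d}\big(N^{-\alpha/d}+n^{-\gamma/d}\big),\qquad \rho_{\rm prot}=\rho_{\rm trust}+A_n,\qquad \rho_{\rm trial}=n^{-(\alpha+\beta)/d}+A_n .$$
*There is a constant $C$ such that, for all $N\ge n$ and each of the three pairs $(\mathcal L,\rho)$,*
$$C^{-1}\big\{n^{-1/2}+e^{-C\sqrt{\log n}}\rho\big\}\;\le\;\mathcal L\;\le\;C\big\{n^{-1/2}+(\log n)^C\rho\big\}.$$

Thus external data replace the factor $n^{-\alpha/d}$ in the trial-only rate by $N^{-\alpha/d}+n^{-\gamma/d}$, whether or not they are trusted. Protection against arbitrary drift costs only the term $A_n$, which does not depend on $N$. The proof is in Appendices A.6 and A.7.

### 3.2 Integrative Estimation under Smooth Drift

We work in one arm and drop the index $a$ from its nuisance functions. Put
$$Q(t,x)=t+\int_t^1e^{-\int_t^u\lambda(v\mid x)dv}\,du,\qquad w(t,x)=e^{\int_0^t\lambda^C(u\mid x)du},\qquad \pi(t,x)=P(Y>t\mid X=x).$$
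Here $Q(t,x)$ is the mean of $\min(T,1)$ given $T>t$ and $X=x$. For a bounded $\tilde Q$, and a $\tilde w$ of uniformly bounded variation in $t$, define
$$Z=\Delta Y+(1-\Delta)\tilde Q(Y,X),\qquad R_t(O;\tilde Q)=\mathbf 1(Y>t)\{Z-\tilde Q(t,X)\},$$
$$\phi(O;\tilde Q,\tilde w)=Z+\int_0^1R_t(O;\tilde Q)\,\tilde w(dt,X).$$
At the truth, $\phi$ is the augmented inverse-censoring-weighted function of Robins and Rotnitzky (1992). In this form it is affine in each nuisance function. Define the operator
$$(\mathcal Tr)(t,x)=f(x)\Big\{-\pi(t,x)r(t,x)+\int_t^1\pi(u,x)\lambda^C(u\mid x)r(u,x)\,du\Big\}.$$

**Lemma 1.** *Under Assumption 1, for fixed $\tilde Q$ and $\tilde w$, we have $f(x)E\{R_t(O;\tilde Q)\mid X=x\}=\mathcal T(\tilde Q-Q)(t,x)$ and*
$$E\phi(O;\tilde Q,\tilde w)-\theta_a=\iint\mathcal T(\tilde Q-Q)(t,x)\,(\tilde w-w)(dt,x)\,dx .$$

**Grids.** Let $k$ and $K$ be the largest powers of $2^d$ not exceeding $n/\log^2n$ and $N/\log^2n$. Partition $[0,1]^d$ into $k$ equal *base cubes*. Level $j\ge0$ is the dyadic refinement with $k_j=2^{jd}k$ cubes. Let $\Pi_j$ be the Lebesgue-orthogonal projection, in $x$, onto piecewise polynomials of degree $p=\lceil\max(\beta,\gamma)\rceil$ on level $j$. Write $\Pi_j(x,x')$ for its kernel and $\Pi_j^\perp$ for the complementary projection. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dt\,dx)$.

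**Folds.** Assume that $4$ divides $n$ and $N$. Split the arm into four equal folds $\mathcal I_1,\dots,\mathcal I_4$, and split the external sample likewise. From each fold take a *training subsample* whose size is an independent Poisson variable with mean half the fold size. If a subsample would overrun its fold, report $[-1,1]$. This cannot lower coverage, and it adds $O(e^{-cn})$ to the expected length. We may therefore analyse each fold as the start of an infinite i.i.d. sequence.

**Local weights.** We use a local polynomial version of Aalen's (1989) regression. Let $m=n/(8k)\asymp\log^2n$. On a base cube $c$, let $\psi$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform probability on $c$. For a trial training subsample, set
$$\Gamma_c(t)=m^{-1}\sum_{i:X_i\in c}\mathbf 1(Y_i\ge t)\psi(X_i)\psi(X_i)^\top .$$
Call $c$ *usable at $t$* if it holds at most $2Lm$ subjects and the least eigenvalue of $\Gamma_c(t)$ is at least $e^{-2L}/(2L)$. For $x\in c$, let
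$$\ell_i(t,x)=m^{-1}\mathbf 1(X_i\in c,\,Y_i\ge t)\,\psi(x)^\top\Gamma_c(t)^{-1}\psi(X_i)$$
if $c$ is usable at $t$, and let $\ell_i(t,x)=0$ otherwise. Define external weights $\ell^e_i$ in the same way on the grid of $K$ cubes, with $N/(8K)$ in place of $m$.

**Nuisance estimators.** Let $\mathsf N_i$ and $\mathsf N_i^C$ count observed events and censorings before time $1$, and let $\mathsf N_i^e$ count external events. Define
$$\tilde w(t,\cdot)=\Pi_0\prod_{u\le t}\Big\{1+\sum_i\ell_i(u,\cdot)\,d\mathsf N_i^C(u)\Big\},\qquad \tilde\Lambda_e(dt,x)=\sum_i\ell_i^e(t,x)\,d\mathsf N^e_i(t),$$
$$\tilde\Lambda(dt,x)=\tilde\Lambda_e(dt,x)+\sum_i\ell_i(t,x)\{d\mathsf N_i(t)-\tilde\Lambda_e(dt,X_i)\},$$
$$\tilde Q(t,x)=t+\int_t^1\prod_{t<v\le u}\{1-\tilde\Lambda(dv,x)\}\,du.\tag{1}$$
The external sample estimates the hazard on a fine grid, and the trial estimates the drift on a coarser one.

More generally, call $\tilde Q$ an *admissible pilot* if it is computed from one trial and one external training subsample, is bounded by a fixed constant, and has independent restrictions to the base cubes. A fixed bounded function, such as a published prognostic model, is admissible. Write
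$$\bar Q=E\tilde Q,\qquad V=E\|\tilde Q-\bar Q\|^2,\qquad \nu=\mathcal T(\bar Q-Q).$$

**Lemma 2.**

*(a) On $\mathcal P$, $\tilde w(\cdot,x)$ has total variation $O(1)$, and $E\tilde w(dt,x)-w(dt,x)=\delta(t,x)\,dt$ with*
$$|\delta|\lesssim k^{-\beta/d},\qquad|\Pi_j^\perp\delta|\lesssim k_j^{-\beta/d}\quad(j\ge0).$$
*For every $x$ and every bounded nonrandom $g$,*
$$E\Big\{\int g(t)\,(\tilde w-w)(dt,x)\Big\}^2\lesssim m^{-1}\int g^2dt.\tag{2}$$

*(b) The pilot (1) is admissible for every external distribution. On $\mathcal P^\circ$, it satisfies $\|\bar Q-Q\|\lesssim K^{-\alpha/d}+k^{-\gamma/d}$ and $V\lesssim1/m$.*

*(c) The trial-only pilot, which is (1) with $\tilde\Lambda_e=0$, is admissible. It satisfies $\|\bar Q-Q\|\lesssim k^{-s/d}$ and $V\lesssim1/m$ with $s=\alpha$ on $\mathcal P^\circ$, and with $s=\alpha_0$ on $\mathcal P$ when $\alpha_0>0$.*

These estimators have very small bias but only logarithmically small variance. Because $\phi$ is affine in each of them, fitting them on different folds lets their noise average out.

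Let $\tilde Q^{(l)}$ and $\tilde w^{(l)}$ be fitted on the $l$th training subsamples. For $i\in\mathcal I_l$, put $\hat\phi_i=\phi(O_i;\tilde Q^{(l+1)},\tilde w^{(l+2)})$, with indices modulo $4$. Let $\hat\theta_a$ and $\hat\sigma_a^2$ be the empirical mean and variance of the $\hat\phi_i$.

**Theorem 2.** *On $\mathcal P$, for every admissible pilot,*
$$\hat\theta_a-\theta_a=\frac1n\sum_{i}\{\phi(O_i;\bar Q,w)-\theta_a\}+B_a+{\rm Rem}_a,\qquad B_a=\langle\delta,\nu\rangle,$$
*where $E\,{\rm Rem}_a^2\lesssim e_a^2/n$ and $e_a=\|\Pi_0\nu\|+V^{1/2}+1/\log n$. Moreover, $E|\hat\sigma_a-\bar\sigma_a|\lesssim e_a$, where $\bar\sigma_a^2={\rm var}\,\phi(O;\bar Q,w)$.*

In particular, $|B_a|\lesssim k^{-\beta/d}\|\bar Q-Q\|$, which gives $\rho_{\rm trust}$ up to logarithms under Assumption 2. Lemmas 1 and 2 and Theorem 2 are proved in Appendices A.1–A.3.

### 3.3 Protected Borrowing by Auditing the External Fit

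Without Assumption 2, the bias $B_a$ has to be bounded from the data. The next lemma reduces it to quantities whose squares can be estimated without bias, and without estimating $f$.

**Lemma 3.** *On $\mathcal P$, for every admissible pilot and every $J\ge0$,*
$$|B_a|\lesssim\sum_{j=0}^Jk_j^{-\beta/d}\|\Pi_j\nu\|+k_J^{-\beta/d}\big\{\|\Pi_J^\perp\bar Q\|+k_J^{-\alpha_0/d}\big\}.$$

When $k_j\gg n$, most cubes contain no trial subject. Still, about $n^2/k_j$ pairs of subjects share a cube, and they determine $\|\Pi_j\nu\|$ to within about $k_j^{1/4}n^{-1/2}$. Level $j$ therefore costs $k_j^{1/4-\beta/d}n^{-1/2}$. This is the source of the threshold $\beta=d/4$.

Let $z$ be the $1-\eta/2$ normal quantile, and let $\hat\sigma^2=\hat\sigma_0^2+\hat\sigma_1^2$. All our intervals have the form
$${\rm CI}=\hat\theta_1-\hat\theta_0\pm\Big[\frac{z\hat\sigma}{\sqrt n}+\sum_{a=0}^1\Big\{\hat B_a+\Big(\frac{\log n}n\Big)^{1/2}\hat e_a\Big\}\Big].\tag{3}$$

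**Algorithm 1 (Audited borrowing, for $\alpha_0<d/4$).** Let $J$ be the least integer with $k_J\ge k^{2d/(4\alpha_0+d)}$. Carry out Steps 1–3 in each arm, and report (3).

*Step 1.* Fit the nuisance functions and compute $\hat\theta_a$ and $\hat\sigma_a$.

*Step 2.* For $l=1,2$ and $0\le j\le J$, compute
$$\hat\nu_j^{(l)}(t,x)=\frac4n\sum_{i\in\mathcal I_{l+2}}R_t(O_i;\tilde Q^{(l)})\,\Pi_j(X_i,x),$$
$$U_j=\langle\hat\nu_j^{(1)},\hat\nu_j^{(2)}\rangle,\qquad U_*=\langle\Pi_J^\perp\tilde Q^{(1)},\Pi_J^\perp\tilde Q^{(2)}\rangle .$$

*Step 3.* With $\hat u_j=(U_j)_+^{1/2}+(\log n)k_j^{1/4}k^{-1/2}$, set
$$\hat B_a=(\log n)\Big[\sum_{j=0}^Jk_j^{-\beta/d}\hat u_j+k_J^{-\beta/d}\big\{(U_*)_+^{1/2}+k_J^{-\alpha_0/d}\big\}\Big],$$
$$\hat e_a=\hat u_0+\|\tilde Q^{(1)}-\tilde Q^{(2)}\|+1/\log n .$$

The algorithm uses $\alpha_0$, $\beta$ and $L$. It does not use $\alpha$, and it uses $\gamma$ only through the polynomial degree. Let $\sigma^2$ be the sum over the two arms of ${\rm var}\,\phi(O;Q,w)$. The Wald interval based on $\phi$ with known nuisance functions has length $2z\sigma/\sqrt n$.

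**Theorem 3.** *Let $\alpha_0<d/4$, and run Algorithm 1 with any admissible pilot.*

*(a) Uniformly over $\mathcal P$, $P(\theta\in{\rm CI})\ge1-\eta-C(\log n)^{-1/4}$.*

*(b) Let $\varepsilon$ and $\bar V$ be the maxima over the two arms of $\|\bar Q-Q\|$ and $V$. On $\mathcal P$,*
$$E|{\rm CI}|\le\frac{2z\sigma}{\sqrt n}+C\Big(\frac{\log n}n\Big)^{1/2}\Big(\varepsilon+\bar V^{1/2}+\frac1{\log n}\Big)+(\log n)^C\big(n^{-\beta/d}\varepsilon+A_n+n^{-1/4-\beta/d}\big).$$

A poor pilot lengthens the interval but does not invalidate it. Lemma 3 and Theorem 3 are proved in Appendices A.4 and A.5.

**Corollary 1.** *Suppose $\alpha+\beta<d/2$, so that $\mathcal L_{\rm trial}$ exceeds $n^{-1/2}$ by a power of $n$. Put $\kappa_*=(d-2\beta)/(2\alpha)$.*

*(a) Let $\beta>d/4$, $\gamma>d/2-\beta$ and $N\ge n^\kappa$ for some $\kappa>\kappa_*$. Then Algorithm 1 with pilot (1) has uniform asymptotic coverage on $\mathcal P$, even for $\alpha_0=0$. Uniformly on $\mathcal P^\circ$, it satisfies $E|{\rm CI}|\le2z\sigma/\sqrt n+o(n^{-1/2})$.*

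*(b) If $\beta<d/4$, or $\gamma<d/2-\beta$, or $N\le n^\kappa$ for some $\kappa<\kappa_*$, then $\mathcal L_{\rm prot}$ exceeds $n^{-1/2}$ by a power of $n$.*

*(c) Let $\alpha_0=\alpha$, $\beta<d/4$, $\gamma\ge d/2-\beta$ and $N\ge n^{\kappa_*}$. Then $\mathcal L_{\rm trial}=n^{-(\alpha+\beta)/d+o(1)}$. If $\alpha<d/4$, protected borrowing improves this to $\mathcal L_{\rm prot}=n^{-2(\alpha+\beta)/(4\alpha+d)+o(1)}$. If $\alpha\ge d/4$, it does not improve the exponent.*

## 4 Illustration

Take $d=7$, $\alpha_0=\alpha$, $\gamma=3$ and $N\ge n^3$. The table gives the exponent $r$ in $\mathcal L=n^{-r+o(1)}$, computed from Theorem 1.

| Event smoothness $\alpha$ | Censoring smoothness $\beta$ | Trial-only | Protected | Trusting |
|---|---|---|---|---|
| 1 | 2 | 3/7 | 1/2 | 1/2 |
| 1 | 1 | 2/7 | 4/11 | 1/2 |
| 2 | 1 | 3/7 | 3/7 | 1/2 |

The first and third rows are equally hard for the trial alone. In the first, untrusted data give the full gain in rate, and $N=n^\kappa$ with any $\kappa>3/2$ already suffices. In the third, no amount of untrusted data improves the exponent. Protection therefore breaks the usual symmetry between the two nuisance functions of a doubly robust estimator.

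## 5 Discussion

Untrusted external controls cannot take an interval below the trial's parametric rate. They can, however, remove the nuisance bias that keeps the trial from reaching that rate. What transfers between the sources is the rough part of the event hazard.

The results have the following limits.

- The upper and lower bounds match in exponent, but they differ by a factor of up to $e^{C\sqrt{\log n}}$ in the nonparametric terms.
- Coverage requires conditionally independent censoring in the trial, and known values of $\beta$, $\alpha_0$ and $L$.
- With pilot (1), coverage is averaged over the external sample. Coverage conditional on that sample follows by treating an external fit as a fixed pilot, but we have not determined its optimal dependence on $N$.
- The minimax theory measures drift on the additive hazard scale and allows rough covariate densities. Theorem 3 applies to admissible pilots built for other forms of drift, but the minimax rates there, or under smooth densities, may differ.
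- The logarithmic safety factors were chosen to simplify the proofs. We have not studied small-sample performance.

# Appendix

## A Proofs

We use three elementary facts.

- The kernel satisfies $\sup_x\int|\Pi_j(x,x')|dx'\lesssim1$. Hence, by Taylor's theorem, $|\Pi_j^\perp g|\lesssim k_j^{-s/d}$ for $s$-smooth $g$ with $s\le p$.
- On $\mathcal P$, $Q$ is $\alpha_0$-smooth and $\dot w=\partial_tw=\lambda^Cw$ is $\beta$-smooth, up to a constant factor.
- The operator $\mathcal T$ acts separately at each $x$, and it is bounded in both $\|\cdot\|$ and the supremum norm.

A subscript $x$ on a norm or inner product means that it is taken in $L^2(dx)$ at a fixed time.

### A.1 Proof of Lemma 1

When $\tilde Q=Q$, conditional independence gives $Z=E\{\min(T,1)\mid O\}$. Hence $EZ=\theta_a$ and $E(R_t\mid X)=0$.

Now put $r=\tilde Q-Q$ and suppress $x$. An observed censoring time has conditional subdensity $\pi\lambda^C$. Replacing $Q$ by $\tilde Q$ therefore increases $E(Z\mid X)$ by $\int_0^1\pi\lambda^Cr\,du$, and gives
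$$E(R_t\mid X)=-\pi(t)r(t)+\int_t^1\pi\lambda^Cr\,du .$$
This is the first claim. Since $\dot w=\lambda^Cw$ and $w(0)=1$, Fubini's theorem gives
$$\int_0^1E(R_t\mid X)\dot w(t)\,dt=-\int_0^1\pi\lambda^Crw\,du+\int_0^1\pi\lambda^Cr(w-1)\,du=-\int_0^1\pi\lambda^Cr\,du .$$
Thus $E\phi(O;\tilde Q,w)=\theta_a$. Subtracting this from $E\phi(O;\tilde Q,\tilde w)$ proves the second claim. ∎

### A.2 Proof of Lemma 2

#### A.2.1 The weights

For any data, the definition of a usable cube gives
$$|\ell_i|\lesssim1/m,\qquad\sum_i\sup_t|\ell_i(t,x)|\lesssim1.\tag{4}$$
On a usable cube, the weights reproduce polynomials of degree $p$.

Under Assumption 1, the number of training subjects in a cube is Poisson with mean at most $Lm$, and $E\Gamma_c(1)\succeq L^{-1}e^{-2L}I$. Also, $\Gamma_c(t)\succeq\Gamma_c(1)$. Apply Bernstein's inequality for Poisson sums to the count and to each entry of $\Gamma_c(1)$. It shows that $c$ is usable at all times with probability $1-O(e^{-c_0m})$, for some $c_0>0$. Hence, for $s$-smooth $g$ with $s\le p$,
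$$E\Big\{\sum_i\ell_i(t,x)g(t,X_i)-g(t,x)\Big\}^2\lesssim k^{-2s/d}+e^{-c_0m}.\tag{5}$$
The last term is smaller than every power of $1/n$. The external weights always satisfy (4). Under Assumption 2, they also satisfy (5) with $K$ in place of $k$.

#### A.2.2 Product integrals

Use the filtration that reveals sample sizes and covariates at time zero and then follows all training subjects in time. The weights are predictable.

Let $dH=\sum_ic_i\,d\mathsf N_i$, where the $c_i$ are predictable and satisfy (4), and the single-jump counting processes have bounded intensities and no common jumps. Then $dH=h^*dt+d\mathcal M$, where $h^*$ is bounded and $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\lesssim m^{-1}dt$.

Suppose that $h$ is bounded and nonrandom, with $\sup_tE\{h^*(t)-h(t)\}^2\le\epsilon^2$. Fix $t_0$ and set
$$W(t)=\prod_{t_0<u\le t}\{1+dH(u)\},\qquad G(t)=W(t)-\exp\int_{t_0}^th .$$
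By (4), $W$ is bounded and has bounded total variation. Also $G(t_0)=0$ and
$$dG=W(t-)\,d\mathcal M+W(t-)(h^*-h)\,dt+hG\,dt .$$
Taking expectations and applying Gronwall's inequality gives
$$|EG|+|(EG)'|\lesssim\epsilon.\tag{6}$$
The martingale isometry and Gronwall's inequality give $\sup_tEG(t)^2\lesssim m^{-1}+\epsilon^2$. Applying the isometry and the Cauchy–Schwarz inequality to the three terms of $dG$ then gives
$$E\Big(\int g\,dG\Big)^2\lesssim(m^{-1}+\epsilon^2)\int g^2dt.\tag{7}$$

#### A.2.3 The three claims

For (a), take $dH=\sum_i\ell_i(\cdot,x)d\mathsf N_i^C$, $h=\lambda^C(\cdot\mid x)$ and $t_0=0$. By (5), we may take $\epsilon\asymp k^{-\beta/d}$. We have $\tilde w-w=\Pi_0G-\Pi_0^\perp w$, so
$$\delta=\Pi_0(EG)'-\Pi_0^\perp\dot w,\qquad\Pi_j^\perp\delta=-\Pi_j^\perp\dot w .$$
The bounds on $\delta$ follow from (6). Inequality (2) follows from (7), Minkowski's inequality for the kernel $\Pi_0$, and $k^{-2\beta/d}\lesssim1/m$.

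For (b), write $d\tilde\Lambda(\cdot,x)$ as a weighted sum of trial and external counting processes. External subject $i'$ has coefficient
$$\ell^e_{i'}(t,x)-\sum_i\ell_i(t,x)\ell^e_{i'}(t,X_i).$$
These coefficients satisfy (4), so $\tilde Q$ is bounded for any data. The external grid refines the base grid. Thus $\tilde Q$ on a base cube depends only on training subjects in that cube, and Poisson sampling makes different cubes independent. This proves admissibility.

On $\mathcal P^\circ$, put $\lambda_e^*(t,x)=\sum_i\ell_i^e(t,x)\lambda_e(t\mid X_i)$, with the sum over external subjects, and put $b=\lambda-\lambda_e$. The compensator density $\lambda^*$ of $\tilde\Lambda$ satisfies
$$\lambda^*-\lambda=(\lambda_e^*-\lambda_e)(t,x)-\sum_i\ell_i(t,x)(\lambda_e^*-\lambda_e)(t,X_i)+\Big\{\sum_i\ell_i(t,x)b(t,X_i)-b(t,x)\Big\}.$$
Apply (5) to the first and last terms. For the middle term, condition on the trial subsample and use (4), (5) and Minkowski's inequality. This gives $\epsilon\lesssim K^{-\alpha/d}+k^{-\gamma/d}$. Now apply (6) and (7) with $H=-\tilde\Lambda$, $h=-\lambda$ and $t_0=t$, and integrate as in (1). We obtain $|\bar Q-Q|\lesssim\epsilon$ and $E(\tilde Q-Q)^2\lesssim1/m$.

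For (c), use the same argument with $\tilde\Lambda_e=0$ and $b=\lambda$. On $\mathcal P^\circ$, $\lambda$ is $\alpha$-smooth up to a constant factor, because $\gamma\ge\alpha$. ∎

### A.3 Proof of Theorem 2

Fix an evaluation fold. It is independent of its two nuisance fits $\tilde Q$ and $\tilde w$, which are independent of each other. Write $\tilde\phi=\phi(\cdot;\tilde Q,\tilde w)$, $\bar\phi=\phi(\cdot;\bar Q,w)$ and $r=\tilde Q-\bar Q$. Then
$$\tilde\phi-\bar\phi=(1-\Delta)(wr)(Y,X)-\int_0^Y(r\dot w)(t,X)\,dt+\int R_t(O;\tilde Q)\,(\tilde w-w)(dt,X).$$
The joint subdensity of $X$ and an observed censoring time is bounded. Together with (2), this gives
$$E(\tilde\phi-\bar\phi)^2\lesssim V+1/m.\tag{8}$$

Let $\tilde\nu=\mathcal T(\tilde Q-Q)$. By Lemma 1, the mean of $\tilde\phi-\bar\phi$ given the fits is
$$D=\iint\tilde\nu\,(\tilde w-w)(dt,x)\,dx=\iint\Pi_0\tilde\nu\;(\tilde w-w)(dt,x)\,dx-\langle\tilde\nu,\Pi_0^\perp\dot w\rangle .$$
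The second equality holds because $\tilde w$ lies in the range of $\Pi_0$. By independence, $ED=\langle\delta,\nu\rangle=B_a$.

The contributions of different base cubes to $D$ are independent. On each cube, apply the Cauchy–Schwarz inequality in $x$, and then (2) conditionally on $\tilde Q$. Summing over cubes,
$${\rm var}\,D\lesssim\frac{E\|\Pi_0\tilde\nu\|^2}{km}+k^{-1-2\beta/d}\lesssim\frac{\|\Pi_0\nu\|^2+V+1/m}{n}.$$
The fold average of $\tilde\phi-\bar\phi-D$ has second moment $\lesssim(V+1/m)/n$ by (8). Averaging over the four folds proves the expansion.

The empirical standard deviation is $1$-Lipschitz in the empirical $L^2$ norm. By (8), $\hat\sigma_a$ is within $O(e_a)$ in mean of the empirical standard deviation of $\bar\phi$. The latter is within $O(n^{-1/4})$ in mean of $\bar\sigma_a$, because $\bar\phi$ is bounded. ∎

### A.4 Proof of Lemma 3

The projections are nested, so
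$$B_a=\langle\Pi_0\delta,\Pi_0\nu\rangle+\sum_{j=1}^J\langle(\Pi_j-\Pi_{j-1})\delta,\Pi_j\nu\rangle+\langle\Pi_J^\perp\delta,\nu\rangle .$$
Lemma 2(a) gives
$$|B_a|\lesssim\sum_{j=0}^Jk_j^{-\beta/d}\|\Pi_j\nu\|+k_J^{-\beta/d}\|\nu\|.\tag{9}$$

It remains to bound $\|\nu\|$. Put $r=\bar Q-Q$, and use a subscript $t$ for time sections. For $t<1$, the weight $f\pi_t$ is bounded above and away from zero. With $q_t=\Pi_Jr_t$,
$$\langle f\pi_tr_t,q_t\rangle_x\ge c\|q_t\|_x^2-C\|\Pi_J^\perp r_t\|_x\|q_t\|_x .$$
By the definition of $\mathcal T$, the left side is at most
$$\Big\{\|\Pi_J\nu_t\|_x+C\int_t^1\|r_u\|_xdu\Big\}\|q_t\|_x .$$
Therefore
$$\|r_t\|_x\lesssim\|\Pi_J\nu_t\|_x+\|\Pi_J^\perp r_t\|_x+\int_t^1\|r_u\|_x\,du .$$
Gronwall's inequality, run backward in time, yields
$$\|\nu\|\lesssim\|r\|\lesssim\|\Pi_J\nu\|+\|\Pi_J^\perp r\|\lesssim\|\Pi_J\nu\|+\|\Pi_J^\perp\bar Q\|+k_J^{-\alpha_0/d}.$$
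Substitute this into (9). ∎

### A.5 Proof of Theorem 3

#### A.5.1 Moments of the audit statistics

The functions $\hat\nu_j^{(1)}$ and $\hat\nu_j^{(2)}$ are i.i.d., with mean $\Pi_j\nu$ by Lemma 1. Fix $t$ and a function $g$ in the range of $\Pi_j$. Then $\langle\hat\nu_j^{(l)}(t,\cdot),g\rangle_x$ is the fold average of $R_tg(X)$.

Its variance given the pilot is $\lesssim\|g\|_x^2/n$. Its mean given the pilot is a sum over base cubes of independent terms of size $O(\int_c|g|)$, and so has variance $\lesssim\|g\|_x^2/k$. Hence the covariance operator $\Sigma$ of $\hat\nu_j^{(l)}(t,\cdot)$ has norm $O(1/k)$ and rank $O(k_j)$. It follows that
$${\rm var}\langle\hat\nu^{(1)}_j(t,\cdot),\hat\nu^{(2)}_j(t,\cdot)\rangle_x={\rm tr}\,\Sigma^2+2\langle\Pi_j\nu_t,\Sigma\Pi_j\nu_t\rangle_x\lesssim\frac{k_j}{k^2}+\frac{\|\Pi_j\nu_t\|_x^2}k .$$
Minkowski's inequality in $t$ gives
$$EU_j=\|\Pi_j\nu\|^2,\qquad{\rm sd}(U_j)\lesssim k_j^{1/2}k^{-1}+k^{-1/2}\|\Pi_j\nu\|.\tag{10}$$

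Each of $U_*$ and $\|\tilde Q^{(1)}-\tilde Q^{(2)}\|^2$ is a sum of $k$ independent terms of size $O(1/k)$. Their means are $\|\Pi_J^\perp\bar Q\|^2$ and $2V$, and their standard deviations are $O(k^{-1/2})$.

#### A.5.2 Coverage

There are $O(\log n)$ audit statistics. By Chebyshev's inequality, all lie within $\log n$ standard deviations of their means with probability $1-O(1/\log n)$. On this event, solving the quadratic inequality implied by (10) gives $\|\Pi_j\nu\|\lesssim\hat u_j$ for every $j$. Since $\hat u_j\ge k^{-1/4}\log n$, we also have
$$\|\Pi_J^\perp\bar Q\|\lesssim(U_*)_+^{1/2}+\hat u_J,\qquad V^{1/2}\lesssim\|\tilde Q^{(1)}-\tilde Q^{(2)}\|+\hat u_0 .$$
By Lemma 3, for large $n$ and with probability $1-O(1/\log n)$,
$$|B_a|\le\hat B_a,\qquad e_a\lesssim\hat e_a,\qquad\hat e_a\ge1/\log n\qquad(a=0,1).\tag{11}$$

The rest of the coverage argument uses only (11) and Theorem 2. Put $\bar\sigma^2=\bar\sigma_0^2+\bar\sigma_1^2$. By Markov's inequality, with probability $1-O\{(\log n)^{-1/4}\}$,
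$$\sqrt n\,(|{\rm Rem}_0|+|{\rm Rem}_1|)+z|\hat\sigma-\bar\sigma|\le(\log n)^{1/4}(e_0+e_1).$$
On (11), the right side is at most $\tfrac12(\log n)^{1/2}(\hat e_0+\hat e_1)$ for large $n$.

Let $S_n$ be $\sqrt n$ times the difference of the two linear terms in Theorem 2. On both events, the interval covers $\theta$ whenever
$$|S_n|\le z\bar\sigma+(\log n)^{-1/2}.$$
Pairing subjects across arms writes $S_n$ as a normalized sum of bounded, centred, i.i.d. variables with variance $\bar\sigma^2$. If $\bar\sigma\ge1/\log n$, the Berry–Esseen theorem bounds the probability that this inequality fails by $\eta+O(n^{-1/2}\log n)$. Otherwise, Chebyshev's inequality bounds it by $1/\log n$. This proves (a).

#### A.5.3 Length

Since $\|\nu\|\lesssim\varepsilon$, the moment bounds of A.5.1 give
$$E\hat u_j\lesssim\varepsilon+(\log n)k_j^{1/4}k^{-1/2},\qquad E(U_*)_+^{1/2}\lesssim\varepsilon+k_J^{-\alpha_0/d}+k^{-1/4},$$
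$$E\hat e_a\lesssim\varepsilon+\bar V^{1/2}+1/\log n .$$
The choice of $J$ gives $k^{-1/4}\le k_J^{1/4}k^{-1/2}\asymp k_J^{-\alpha_0/d}$. The sequence $k_j^{1/4-\beta/d}$ is monotone, so it is largest at $j=0$ or $j=J$. Hence
$$E\hat B_a\lesssim(\log n)k^{-\beta/d}\varepsilon+(\log n)^3\big\{k^{-1/4-\beta/d}+k_J^{-(\alpha_0+\beta)/d}\big\}.$$
The calculation leading to (8) also gives $|\bar\sigma-\sigma|\lesssim\varepsilon$. Thus $E\hat\sigma\le\sigma+C(\varepsilon+\bar V^{1/2}+1/\log n)$. Substituting these bounds into (3), with $k\asymp n/\log^2n$, proves (b). ∎

### A.6 Proof of Theorem 1: Upper Bounds

Run each interval at nominal error $\eta/2$. For large $n$, its coverage is then at least $1-\eta$.

Suppose that, on some class of laws, $\|\bar Q-Q\|\lesssim\varepsilon_n$ for a known $\varepsilon_n\lesssim1/\log n$, and $V\lesssim1/m$. Then the nonrandom choices
$$\hat B_a=(\log n)k^{-\beta/d}\varepsilon_n,\qquad\hat e_a=1/\log n$$
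satisfy (11). By A.5.2, the interval (3) is valid on that class. Its expected length is $\lesssim n^{-1/2}+(\log n)k^{-\beta/d}\varepsilon_n$. We apply this twice.

- With pilot (1) on $\mathcal P^\circ$, Lemma 2(b) gives the bound on $\mathcal L_{\rm trust}$.
- If $\alpha_0\ge d/4$, then $A_n=n^{-(\alpha_0+\beta)/d}$. With the trial-only pilot on $\mathcal P$, Lemma 2(c) gives the bounds on both $\mathcal L_{\rm trial}$ and $\mathcal L_{\rm prot}$.

If $\alpha_0<d/4$, apply Theorem 3 and Lemma 2, using pilot (1) for $\mathcal L_{\rm prot}$ and the trial-only pilot for $\mathcal L_{\rm trial}$. On $\mathcal P^\circ$, the middle term of Theorem 3(b) is $o(n^{-1/2})$. The term $n^{-1/4-\beta/d}$ is at most $A_n$ when $\beta\le d/4$, and is smaller than $n^{-1/2}$ by a power of $n$ when $\beta>d/4$. ∎

### A.7 Proof of Theorem 1: Lower Bounds

Clearly $\mathcal L_{\rm prot}\ge\mathcal L_{\rm trust}$. Also, $\mathcal L_{\rm trial}$ does not depend on $N$, and it is at least the value of $\mathcal L_{\rm prot}$ at $N=n$. It therefore suffices to prove the bound for $\mathcal L_{\rm trust}$ and to obtain the term $A_n$ for $\mathcal L_{\rm prot}$.

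#### A.7.1 Preliminaries

Let $\mu$ be a prior on $\mathcal P^\circ$, and let $\mu'$ be a prior on the class where coverage is required. Suppose that, with probability $1-o(1)$, $\theta$ lies within $D/4$ of $t$ under $\mu$ and within $D/4$ of $t'$ under $\mu'$, where $|t-t'|=D$. Suppose also that the two mixture laws of the data have total variation distance at most $(1-2\eta)/2+o(1)$.

Under the $\mu$-mixture, a valid interval then meets both neighbourhoods with probability at least $(1-2\eta)/2-o(1)$. On that event its length is at least $D/2$. Hence
$$\mathcal L\gtrsim D.\tag{12}$$

We use the following submodel. Take functions $y>0$ and $|\zeta|,|\omega|\le1/10$ such that $f=y(2+\omega)$ is a density.

- In both arms, $C$ is uniform on $[0,1/2]$ with conditional probability $(1+\omega)/(2+\omega)$, and otherwise exceeds $1$.
- In the control arm, $T$ is uniform on $[1/2,1]$ with conditional probability $(1+\zeta)/2$, and otherwise exceeds $1$.
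- The treated hazard is $\lambda_1=\lambda_0+1$.

The hazards are smooth functions of $\zeta(x)$ or $\omega(x)$, uniformly in $t$, and they are at most $3$ when $\zeta=\omega=0$. They therefore inherit the smoothness of $\zeta$ and $\omega$ whenever these have small enough Hölder norms.

A control subject is censored, has an observed event, or completes follow-up. The joint densities of $X$ and these three categories are
$$y(1+\omega),\qquad y(1+\zeta)/2,\qquad y(1-\zeta)/2.\tag{13}$$
The law of $Y$ given $X$ and the category is fixed. A treated record can be generated from a control record and an independent unit exponential event time. So we may regard the trial as $2n$ draws from (13).

The marginal control survival curve is $1-\tfrac12(1+F)(2t-1)_+$, where
$$F=\int y(2+\omega)\zeta\,dx .$$
The treated curve is $e^{-t}$ times this. Hence $\theta$ is a fixed nonconstant affine function of $F$.

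The *baseline external law* has uniform covariates, no censoring and the event hazard for $\zeta=0$. With this law, take $y=1/2$ and $\omega=0$, and compare $\zeta=0$ with $\zeta=c_1n^{-1/2}$ for a small constant $c_1$. Both laws are in $\mathcal P^\circ$, and the chi-squared divergence per trial observation is $c_1^2/(2n)$. By (12), $\mathcal L_{\rm trust}\gtrsim n^{-1/2}$.

If $\beta\ge d/2$, every other term in Theorem 1 is $O(n^{-1/2})$. From now on, assume $\beta<d/2$.

#### A.7.2 A two-scale prior

Let $\Theta$ be uniform on $[0,\pi]$, and put $U=1+\tfrac12\cos\Theta$. For an integer $M\ge2$, define $\chi(U)=(-1)^M\cos(M\Theta)$. Orthogonality of cosines and the Poisson kernel expansion of $1/U$ give
$$E\{\chi(U)P(U)\}=0\quad\text{for every polynomial }P\text{ of degree below }M,\tag{14}$$
$$\vartheta:=E\{\chi(U)/U\}=\tfrac2{\sqrt3}(2-\sqrt3)^M\ge4^{-M}.$$

In this subsection and the next two, $k$ and $K$ are new grid sizes. Partition $[0,1]^d$ into $k$ equal coarse cubes, and refine these into $K=(2q)^dk$ equal fine cubes, where $q\ge1$ is an integer. In each coarse cube, call the corner subcube of half the side length *active*.

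The reference law for each triple below is that of two independent uniform signs and an independent copy of $U$. For $\iota\in\{0,1\}$, the prior $\mu_\iota$ draws the following triples independently.

- Each coarse cube $c$ receives $(\xi_c,s_c,g_c)$, with density $1+\iota\,\xi s\,\chi(g)/(4g^2)$.
- Each active fine cube $i$ receives $(u_i,v_i,h_i)$, with density $1+uv\,\chi(h)/(2h)$.

These are probability densities because $U\ge1/2$.

Let $\Phi_c$ be a rescaled copy of a fixed $C^\infty$ bump that is positive exactly on the interior of the active part of $c$. Let $\varphi_i$ be a rescaled copy of a fixed nonzero $C^\infty$ bump supported in the first half of the fine cube $i$. Both take values in $[0,1]$.

Fix a smoothness index $\varsigma\ge0$. Put $\epsilon_1=c_1K^{-\varsigma/d}$ and $\epsilon_2=c_1k^{-\beta/d}$, with $c_1$ small. On an active fine cube $i\subset c$, set
$$y=g_c(2+u_i)/8,\qquad\zeta=\epsilon_1\xi_cv_i\varphi_i,\qquad\omega=\epsilon_2s_c\Phi_c .$$
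On the inactive part of $c$, set $\zeta=\omega=0$, and take $y$ to be the constant that makes $\int_cf=1/k$.

On the active part, $f\in[0.11,1.2]$. The active part occupies at most half of $c$, so $f\in[0.8,2]$ on the rest. The function $\omega$ has $\beta$-Hölder norm $O(c_1)$, and $\zeta$ has Hölder norm $O(c_1)$ of every order at most $\varsigma$.

Besides the baseline external law, we use a *matched external law*. It has $\lambda_e=\lambda_0$ and no censoring. Its covariate density is $h_i$ on the first half of each active fine cube $i$, $2-h_i$ on the second half, and $1$ elsewhere. Every fine cube then has external probability $1/K$.

Under $\mu_\iota$,
$$E\{(2+u_i)v_i\}=\vartheta/2,\qquad E(g_c\xi_c)=0,\qquad E(g_c\xi_cs_c)=\iota\vartheta/4 .$$
Hence
$$E_{\mu_\iota}F=\iota D_0,\qquad D_0=\frac{\vartheta^2\epsilon_1\epsilon_2}{64}\sum_c\sum_{i\subset c}\int\varphi_i\Phi_c\;\gtrsim\;16^{-M}k^{-\beta/d}K^{-\varsigma/d}.\tag{15}$$
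For the last bound, the double sum depends only on $q$, is positive for each $q$, and has a positive limit as $q\to\infty$.

Under either prior, $F$ is a sum of $k$ independent terms of size $O(\epsilon_1/k)$. If $k\ge n$ and $M=O(\sqrt{\log n})$, then
$${\rm var}(F)/D_0^2\lesssim256^Mk^{2\beta/d-1}\to0.\tag{16}$$

#### A.7.3 The mixtures agree on sparse samples

We claim that, with the matched external law, the two mixtures have total variation distance at most
$$2n(2n/k)^M+N(N/K)^M.\tag{17}$$
With the baseline external law, the second term can be omitted.

Let $\mathcal G$ be the event that each coarse cube holds at most $M$ trial subjects and, in the matched case, each fine cube holds at most $M$ external subjects. The cube probabilities do not depend on the prior variables, so a union bound shows that $P(\mathcal G^c)$ is at most (17). It remains to show that the two mixture densities agree on $\mathcal G$.

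Each mixture density factors over coarse cubes. For one cube, the difference between the two factors is
$$E_{\mu_0}\Big[\frac{\xi s\,\chi(g)}{4g^2}\times\text{the product of the densities of the observations in the cube}\Big].\tag{18}$$
By (13), the density of a trial observation is a sum of terms of three kinds, with coefficients that may depend on the $u_i$:

- a plain term, of degree at most one in $g$;
- an $s$-term, proportional to $gs$;
- a $\xi$-term, proportional to $g\xi v_i$.

This includes inactive observations, whose normalizing constant is a plain term plus an $s$-term. The density of a matched external observation in fine cube $i$ is a plain term of degree at most one in $h_i$, plus a $\xi$-term proportional to $h_i\xi v_i$.

Expand the product in (18). After averaging over the signs $s$ and $\xi$, only monomials with an odd number of $s$-terms and an odd number of $\xi$-terms remain. There are two cases.

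1. *Some $\xi$-term comes from a trial subject.* An $s$-term comes from a different trial subject. The monomial therefore contains $g^2P(g)$ with $\deg P\le M-2$. Its contribution vanishes by (14).

2. *Every $\xi$-term comes from an external subject.* Some fine cube $i$ then supplies an odd number of them. The monomial contains an odd power of $v_i$ and a factor $h_iP(h_i)$ with $\deg P\le M-1$. Integrate over $(u_i,v_i,h_i)$. The constant part of their density contributes zero because the power of $v_i$ is odd. The part $u_iv_i\chi(h_i)/(2h_i)$ contributes zero by (14).

Thus (18) is zero, which proves the claim.

#### A.7.4 The three remaining terms

Put $b_n=e^{\sqrt{\log n}}$ and $M=\lceil C_1\sqrt{\log n}\rceil$, with $C_1>1+d/(2\alpha)$.

*The drift term.* Let $k$ be the least $d$th power that is at least $2nb_n$. Take $q=1$, $\varsigma=\gamma$ and the baseline external law. Both priors are supported on $\mathcal P^\circ$, and the first term of (17) tends to zero. By (12), (15) and (16),
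$$\mathcal L_{\rm trust}\gtrsim e^{-C\sqrt{\log n}}\,n^{-(\beta+\gamma)/d}.$$

*The external sample term.* We may assume $N\le n^{d/(2\alpha)}$, since otherwise this term is below $n^{-1/2}$. Keep the same $k$, and take the least $q$ with $K\ge Nb_n$. Then $K\asymp Nb_n$. Use $\varsigma=\alpha$ and the matched external law. Both priors are again supported on $\mathcal P^\circ$, and (17) tends to zero. Hence
$$\mathcal L_{\rm trust}\gtrsim e^{-C\sqrt{\log n}}\,n^{-\beta/d}N^{-\alpha/d}.$$

*The price of protection.* Let $k$ be the least $d$th power that is at least $\max\{2nb_n,n^{2d/(4\alpha_0+d)}\}$. Take $q=1$, $\varsigma=\alpha_0$ and the baseline external law. Then $\mu_1$ is supported on $\mathcal P$. Let $\mu_*$ be obtained from $\mu_0$ by replacing $\zeta$ with $0$. It is supported on $\mathcal P^\circ$ and has $F=0$.

By (17), the mixtures under $\mu_1$ and $\mu_0$ are at distance $o(1)$. To compare $\mu_0$ with $\mu_*$, condition on all prior variables except the $\xi_c$, which remain independent uniform signs. Put $t_c=\int_cy\zeta^2\le\epsilon_1^2/k$, and let $\xi'$ be an independent copy of $\xi$. The conditional likelihood ratio of the $\mu_0$-mixture to the law with $\zeta=0$ has second moment
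$$E\Big(1+\sum_c\xi_c\xi'_ct_c\Big)^{2n}\le\prod_c\cosh(2nt_c)\le\exp(2n^2\epsilon_1^4/k)\le\exp(2c_1^4).$$
The last step uses $k^{1+4\alpha_0/d}\ge n^2$. For small $c_1$, the mixtures under $\mu_*$ and $\mu_1$ are therefore within $(1-2\eta)/2+o(1)$ in total variation. By (12), (15) and (16),
$$\mathcal L_{\rm prot}\gtrsim16^{-M}k^{-(\alpha_0+\beta)/d}\gtrsim e^{-C\sqrt{\log n}}A_n .$$
This completes the proof of Theorem 1. ∎

### A.8 Proof of Corollary 1

In (a), the inequalities $\alpha+\beta<d/2$ and $\beta>d/4$ force $\alpha_0<d/4$. The exponent $2(\alpha_0+\beta)/(4\alpha_0+d)$ of $A_n$ exceeds $1/2$ exactly when $\beta>d/4$. The conditions on $\gamma$ and $N$ make $\rho_{\rm trust}$ smaller than $n^{-1/2}$ by a power of $n$. Theorem 3 and Lemma 2(b) now give (a).

In (b), the three conditions respectively make $A_n$, $n^{-(\beta+\gamma)/d}$ or $n^{-\beta/d}N^{-\alpha/d}$ exceed $n^{-1/2}$ by a power of $n$. In (c), $\rho_{\rm trust}\le2n^{-1/2}$ and $n^{-1/2}\le A_n\le n^{-(\alpha+\beta)/d}$. Both parts follow from Theorem 1. ∎
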